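# Point-to-Manifold Capacity: A Sharp Limit on How Far One Generative Matching Unit Escapes the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Generative Matching Unit (GMU) of order $k$, introduced by Ghosh and Motani, replaces the center of a radial basis function (RBF) by a trainable $k$-dimensional affine subspace of $\mathbb R^d$. We determine how much separating power this adds. We consider one unnormalized unit with a strictly monotone activation, and count the randomly labelled standard Gaussian points that it can classify without error. For every $k=o(d)$ we prove a sharp threshold at $d\,\alpha(k/\sqrt d)$ points, where $\alpha$ is given by a scalar variational formula. When $k=o(\sqrt d)$, the threshold is $(2+o(1))d$, the same as for a perceptron or an RBF unit. When $\sqrt d\ll k\ll d$, it is $(4+o(1))k^2$. For all $0\le k\le d$, the capacity is of order $d+k^2$, although the subspace has $(k+1)(d-k)$ parameters. For Gaussian data on a subspace, the same laws hold with $d$ equal to the intrinsic dimension. Finally, for $1\le k\le d/2$, two competing units have capacity of order $kd$. A second unit can therefore multiply the capacity by a factor of order $\sqrt d$.

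## 1 Introduction

Distances between high-dimensional Gaussian points are nearly equal, which limits any unit that responds to a distance. Ghosh and Motani [2026] propose measuring the distance to an affine subspace. They show that on Gaussian data the coefficient of variation (CV) of this distance increases strictly with the dimension $k$ of the subspace (their Corollary 5.5). For a suitably placed subspace, the CV depends only on the intrinsic dimension (their Proposition 5.6).

In both results the subspace is fixed before the sample is drawn. A trained unit chooses it afterwards, and might gain much more. We ask how far the advantage over Euclidean distance can be pushed when the subspace is chosen optimally.

**Separating Capacity.** We use the classical measure of Cover [1965]: the number of randomly labelled points that a unit can separate. A perceptron and an RBF unit each separate about $2d$ points, which is two per parameter. The same rule would predict about $2kd$ points for a GMU with $1\ll k\ll d$. Standard counting arguments place the answer between $2d$ and $O(kd)$.

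**Rigid Geometry.** The prediction fails because the quadratic part of a GMU is $\|Px\|^2-\|x\|^2$ with $P$ a projection, and the two terms cannot be rescaled separately. The term $\|x\|^2$ fluctuates by order $\sqrt d$ across the sample, and the subspace must work against this fluctuation. We identify the corrections that a trained subspace can produce. They start to affect the capacity at $k\asymp\sqrt d$.

## 2 Contributions

All capacity results below concern linear GMUs without normalization, on Gaussian inputs with independent uniform labels.

- **Reach of a Trained Subspace (Section 4):** We give an outer bound on the vector of distances that a subspace can induce on a sample, and a construction that attains the same radius.
- **Sharp Capacity (Section 5):** For $k=o(d)$ we find the exact first-order threshold, including the crossover from $2d$ to $4k^2$. For all orders we find the capacity up to absolute constants.
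- **Intrinsic Dimension (Section 5.1):** For Gaussian data on a subspace, the threshold does not depend on the ambient dimension.
- **One Unit versus Two (Section 5.2):** For $1\le k\le d/2$, a second unit multiplies the capacity by a factor of order $\min\{k,d/k\}$.

## 3 GMUs and Separating Capacity

A linear GMU of order $k$ without normalization outputs $\phi(\operatorname{dist}(x,L)^2)$, where $L\subset\mathbb R^d$ is an affine subspace of dimension at most $k$. For strictly monotone $\phi$, thresholding the output amounts to thresholding the distance. Order $0$ is the RBF unit.

**Definition 3.1 (Capacity).** Let $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ and uniform labels $y_1,\dots,y_n\in\{\pm1\}$ be independent. The sample is *$k$-separable* if there are an affine subspace $L$ of dimension at most $k$, a number $\lambda$ and a sign $\sigma$ such that
$$\sigma y_i\big(\lambda-\operatorname{dist}(x_i,L)^2\big)>0\quad\text{for all } i.$$
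The *capacity* $n_k(d)$ is the largest $n$ for which this has probability at least $1/2$.

The probability is nonincreasing in $n$ and nondecreasing in $k$. Writing $L=w/2+\operatorname{range}P$ shows that the functions $\lambda-\operatorname{dist}(x,L)^2$ are exactly
$$F(x)=x^TPx-\|x\|^2+\langle w,x\rangle+c,\tag{1}$$
where $P$ is an orthogonal projection of rank at most $k$, $Pw=0$ and $c\in\mathbb R$.

**Notation.** "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. We write $Z=O_*(a)$ if $(\mathbb E|Z|^p)^{1/p}\le C_pa$ for every $p\ge2$. Constants may depend on fixed parameters such as $\epsilon$ and $K$, but never on dimensions, sample sizes or indices. The all-ones vector is $\mathbf 1$, and $a_+=\max\{a,0\}$.

## 4 Distance Profiles: The Reach of a Trained Subspace

**Definition 4.1 (Profile).** For a matrix $A\succeq0$ with $\operatorname{tr}A\le1$, the *profile* $t(A)\in\mathbb R^n$ has entries
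$$t_i(A)=\big(1+x_i^TAx_i-\operatorname{tr}A\big)^{1/2}.$$

If $P$ is a projection of rank $k$, then $t_i(P/k)=\|Px_i\|/\sqrt k$. The first result limits how far training can move this vector from $\mathbf 1$.

**Proposition 4.2 (Outer Bound).** *Let $d\to\infty$ and $n=o(kd)$, and fix $\epsilon\in(0,1)$. W.h.p., every $A$ with $0\preceq A\preceq I/k$ and $\operatorname{tr}A\le1$ satisfies*
$$\|t(A)-\mathbf 1\|\le(1+\epsilon)\sqrt d.$$

The converse will be applied to blocks of coordinates, so we state it in a dimension $m$. For $\epsilon\in(0,1/2)$ and $K>1$, let
$$\mathcal T_\epsilon(m)=\big\{t\in[\epsilon,1/\epsilon]^n:\ \|t-\mathbf 1\|^2\le(1-\epsilon)m\big\},$$
$$\mathcal A_K(m)=\big\{A\in\mathbb R^{m\times m}:\ 0\preceq A\preceq (K/m)I,\ \operatorname{tr}A\le1-1/K\big\}.$$

**Proposition 4.3 (Inner Bound).** *For each $\epsilon\in(0,1/2)$ there is $K$ such that the following holds for all large $m$ and all $n$. Fix $t\in\mathcal T_\epsilon(m)$, and let $x_1,\dots,x_n\sim\mathcal N(0,I_m)$ be independent. There is $A\in\mathcal A_K(m)$, depending on $t$ and the sample, such that*
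$$t_i(A)^2=t_i^2+O_*(m^{-1/2})\quad\text{for every } i.$$

With $k$ additional coordinates, such a matrix can be converted into an actual subspace.

**Proposition 4.4 (Rounding).** *For each $K>1$ there is $c_K>0$ with the following property. Let $1\le k\le c_Km$, and fix $A\in\mathcal A_K(m)$ and $w\in\mathbb R^m$. There are a random rank-$k$ projection $P$ of $\mathbb R^{m+k}$ and a random vector $\hat w$ with $P\hat w=0$ that satisfy the following. If $x=(x',\gamma)$, with $x'\in\mathbb R^m$ fixed and $\gamma\sim\mathcal N(0,I_k)$ independent of $(P,\hat w)$, then*
$$\|Px\|^2-\|\gamma\|^2=k\big(x'^TAx'-\operatorname{tr}A\big)+O_*\big((1+x'^TAx')\sqrt k\big),$$
$$\langle\hat w,x\rangle=\langle w,x'\rangle+O_*\big(\|w\|\sqrt{k/m}\big).$$

## 5 Capacity and the Curse of Dimensionality

**Definition 5.1 (Capacity Curve).** Let $Y$ be a uniform sign and $G,H$ standard normal variables, all independent. For $\kappa\ge0$, set
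$$\frac1{\alpha(\kappa)}=\inf\ \max\big\{\mathbb E(T-1)^2,\ \mathbb EU^2\big\}.$$
The infimum is over numbers $r\ge0$ and $c\in\mathbb R$, and over random variables $T\ge0$ and $U$, coupled in any way to $(Y,G,H)$, such that
$$Y\Big(\kappa(T^2-1)+\sqrt2H+r(G+U)+c\Big)\ge0\quad\text{almost surely}.\tag{2}$$

Here $H$ stands for the fluctuation of $\|x\|^2$, $T$ for the profile of the subspace, and $G+U$ for the projection on the trained offset direction.

**Theorem 5.2 (Sharp Capacity).** *Let $d\to\infty$ and $k=o(d)$, and fix $\delta>0$.*

1. *If $n\le(1-\delta)\,d\,\alpha(k/\sqrt d)$, then w.h.p. the sample is $k$-separable.*
2. *If $n\ge(1+\delta)\,d\,\alpha(k/\sqrt d)$, then w.h.p. it is not. This remains true if (1) may use any $w$ and any matrix $0\preceq P\preceq I$ with $\operatorname{tr}P\le k$.*

*The function $\alpha$ is finite, continuous and nondecreasing. It satisfies $\alpha(0)=2$, $\alpha(\kappa)>2$ for $\kappa>0$, and $\alpha(\kappa)/\kappa^2\to4$ as $\kappa\to\infty$. In particular,*
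$$n_k(d)=(1+o(1))\cdot\begin{cases}2d,&k=o(\sqrt d),\\ \alpha(\kappa)\,d,&k/\sqrt d\to\kappa\in(0,\infty),\\ 4k^2,&\sqrt d\ll k\ll d.\end{cases}$$

**Corollary 5.3 (All Orders).** *There are absolute constants $c,C>0$ such that*
$$c(d+k^2)\le n_k(d)\le C(d+k^2)\quad\text{for all } d\ge1 \text{ and } 0\le k\le d.$$

**Remark 5.4.** The constant $4$ has a short informal explanation. A sphere of radius $\sqrt d$ puts half of the points on the wrong side. Correcting them requires changing the squared distances by a vector of squared length about $nd$. The subspace supplies the changes $k(t_i^2-1)\approx2k(t_i-1)$, whose squared length can reach $4k^2d$ by Section 4.

### 5.1 Comparing with RBFs under Low Intrinsic Dimension

The next result uses the data model of Proposition 5.6 of Ghosh and Motani [2026].

**Corollary 5.5.** *Suppose the inputs are standard Gaussian on a $d$-dimensional linear subspace of $\mathbb R^D$, and $L$ ranges over affine subspaces of $\mathbb R^D$. Then Theorem 5.2 and Corollary 5.3 hold unchanged, whatever the value of $D\ge d$.*

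**Remark 5.6.** The CV of the distance to a fixed $k$-dimensional subspace is asymptotic to $(2(d-k))^{-1/2}$. It therefore improves on Euclidean distance by a constant factor only when $k$ is proportional to the intrinsic dimension $d$. In capacity, a trained subspace already gains a constant factor when $k$ is proportional to $\sqrt d$. No subspace of order $o(\sqrt d)$ does so, however it is trained.

### 5.2 One Unit versus Two

A two-class softmax over linear GMUs with activation $\phi(z)=-z$ predicts the sign of
$$\operatorname{dist}(x,L_2)^2-\operatorname{dist}(x,L_1)^2+c.$$
Let $n_k^{(2)}(d)$ be the capacity of these rules, with $\dim L_1,\dim L_2\le k$.

**Proposition 5.7.** *For $0\le k<d$,*
$$2(k+1)(d-k)\le n_k^{(2)}(d)\le10(2kd+d+1).$$
*Hence $n_k^{(2)}(d)/n_k(d)=\Theta(\min\{k,d/k\})$ for $1\le k\le d/2$.*

**Remark 5.8.** At $k\asymp\sqrt d$, one unit separates $\Theta(d)$ points and two units separate $\Theta(d^{3/2})$. The difference of two squared distances cancels the term $\|x\|^2$, and the parameter count then gives the correct order.

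## 6 Summary of Related Work

**Capacity.** Cover [1965] determined the capacity of classifiers that are linear in their parameters, and Gardner [1988] extended the question to margins. Our treatment of the offset $w$ follows the use of Gordon's inequalities [Gordon, 1985, 1988] by Stojnic [2013]. For the rules (1), Cover's theorem and the sign-pattern bound of Warren [1968] leave a gap of order $k$. We know of no earlier result that closes it.

**Projection Pursuit.** Bickel et al. [2018] and Montanari and Zhou [2022] study the distributions obtainable by projecting a Gaussian sample on trained directions. The latter work is the closest precursor of Section 4. For a fixed number of directions and $n$ proportional to $d$, it finds the Wasserstein radius exactly for one direction and up to a constant for several. Theorem 5.2 needs a growing number of directions, exact constants, and control of every individual point.

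**Ellipsoid Fitting.** Saunderson et al. [2013] conjectured that a centered ellipsoid can pass through about $d^2/4$ Gaussian points. Bandeira and Maillard [2023] proved an approximate version. The sharp threshold was established by Misiakiewicz and Wen [2026], de la Cerda et al. [2026], and Koehler and Sohn [2026]. That problem ranges over the whole positive semidefinite cone and lives at the scale $n\asymp d^2$. In Theorem 5.2 the quadratic form is a low-rank modification of the identity, and $n=o(d^2)$.

**Techniques.** The resolvent computation behind Proposition 4.3 follows Marchenko and Pastur [1967] and Silverstein and Bai [1995]. We run it backwards, choosing the weights and the spectral parameter from the desired profile. Proposition 4.4 uses the standard dilation of a contraction to an isometry. The idea of repairing violated constraints on successive blocks of unused coordinates comes from Kim and Roche [1998].

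## 7 Conclusion and Limitations

On randomly labelled Gaussian data, one unnormalized linear GMU separates $\Theta(d+k^2)$ points, and for $k=o(d)$ we have identified the leading constant. The point-to-manifold distance overtakes Euclidean distance when the order reaches the square root of the intrinsic dimension.

**Limitations:** We do not determine the leading constant when $k$ is proportional to $d$, or for two units. The results do not cover input-dependent normalization, non-Gaussian data or structured labels. In particular, they do not bound the accuracy of the wide, normalized layers used in the real-data experiments of Ghosh and Motani [2026].

## References

A. S. Bandeira and A. Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787, 2023.

P. J. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. *PNAS*, 115, 2018.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 1965.

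K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

E. Gardner. The space of interactions in neural network models. *Journal of Physics A*, 21, 1988.

R. Ghosh and M. Motani. Point-to-manifold geometry: Flexibly mitigating the curse of dimensionality in neural computational units. *NeurIPS*, 2026.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 1988.

J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *Journal of Computer and System Sciences*, 56, 1998.

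F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1, 1967.

T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

J. Saunderson, P. A. Parrilo, and A. S. Willsky. Diagonal and low-rank decompositions and fitting ellipsoids to random points. *IEEE Conference on Decision and Control*, 2013.

J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.

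H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

# Appendix

Appendix A states the standard results that we use. Appendix B gives the proofs in the order of the main text.

## A Standard Tools

For the Gaussian inequalities, see Gordon [1985, 1988] and Davidson and Szarek [2001].

**(F1) Concentration.** Let $f$ be an $\ell$-Lipschitz function of a standard Gaussian vector. Each one-sided deviation of size $s$ from its mean, or from a median, has probability at most $e^{-s^2/2\ell^2}$. The mean and the median differ by at most $\ell$. For a fixed real or complex matrix $Q$ and a standard Gaussian $x$, we have $x^TQx=\operatorname{tr}Q+O_*(\|Q\|_F)$.

**(F2) Comparison.** Let $X\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^d$ be independent and standard Gaussian. For closed $S\subset\mathbb R^n$,
$$\Pr\big(Xv\in S\text{ for some unit }v\big)\le2\Pr\big(\operatorname{dist}(g,S)\le\|g'\|\big).$$

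This is a form of Gordon's min-max theorem. For unit $\lambda,v$ and an independent standard normal $g_0$, compare the processes $\lambda^TXv+g_0$ and $\lambda^Tg+v^Tg'$. Their covariances differ by $(1-\lambda^T\lambda')(1-v^Tv')\ge0$, which vanishes when $v=v'$. Subtract $\lambda^Tz$, maximize over $\lambda$, and minimize over $v$ and $z\in S$. For compact $S$, the theorem then says that $\min_{v,z}\|Xv-z\|+g_0$ stochastically dominates $\operatorname{dist}(g,S)-\|g'\|$. Restricting to $g_0\le0$ gives the bound, and closed sets follow by exhaustion.

**(F3) Escape and Singular Values.** Let $\Lambda$ be a closed set of unit vectors with $\mathbb E\sup_{\lambda\in\Lambda}\langle\lambda,g\rangle\le(1-\epsilon)\sqrt m$. A uniformly random subspace of codimension $m$ misses $\Lambda$ with probability at least $1-Ce^{-c\epsilon^2m}$.

An $n\times m$ standard Gaussian matrix has least singular value at least $\sqrt n-\sqrt m-s$, except with probability $e^{-s^2/2}$. For a standard Gaussian $\Gamma\in\mathbb R^{m\times k}$ and a fixed $Q$, we have $\mathbb E\|Q\Gamma\|\le\|Q\|_F+\sqrt k\|Q\|$.

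**(F4) Counting.** With uniform labels, $n$ vectors in general position in $\mathbb R^p$ are strictly separated by a linear functional with probability $\Pr(\mathrm{Bin}(n-1,\tfrac12)\le p-1)$ [Cover, 1965]. This equals $1/2$ at $n=2p$. Linearly independent polynomial features of Gaussian points are almost surely in general position.

For $n\ge p$, any $n$ polynomials of degree at most two in $p$ variables have at most $(8en/p)^p$ strict sign patterns [Warren, 1968].

**(F5) Resampling Norms.** Given independent $x_i\sim\mathcal N(0,I_m)$, put $\tilde x_i=\chi_ix_i/\|x_i\|$, where the $\chi_i$ are fresh copies of $\|x_i\|$. The $\tilde x_i$ are standard Gaussian and independent of the original norms. If $m\sim d$ and $n\le d^2$, then w.h.p. $x_i=\rho_i\tilde x_i$ with $\max_i|\rho_i-1|\le d^{-1/3}$.

## B Proofs of Theoretical Results

### B.1 Proof of Proposition 4.2

Put $\beta=\epsilon/11$ and
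$$\Sigma=\{t\in[0,\infty)^n:\|t-\mathbf 1\|=(1+\epsilon)\sqrt d\}.$$
For $t\in\Sigma$, let $\Delta_t=\min_A\|t(A)-t\|$, where $A$ ranges over the matrices in the statement.

**1. A Certificate for One Profile.** Fix $t\in\Sigma$. Put $s=\mathbf 1+(1-\beta)(t-\mathbf 1)$ and $a_i=1-1/s_i$. Then $s_i\ge\beta$ and $\|s-t\|\le2\beta\sqrt d$. For all real $z,g$,
$$a_iz^2-(s_i-1)g^2=(z-g)^2-\frac{(z-s_ig)^2}{s_i}.\tag{3}$$

Let $\ell=(1+\beta)d+\sum_i(s_i-1)$ and $S=\{z\in\mathbb R^n:\sum_ia_iz_i^2\ge\ell\}$. If $\operatorname{dist}(g,S)\le\|g'\|$, then (3) gives
$$\ell\le\|g'\|^2+\sum_i(s_i-1)g_i^2.$$
The right side has mean $\ell-\beta d$ and variance at most $10d$. By Chebyshev's inequality and (F2), the matrix $M=\sum_ia_ix_ix_i^T$ satisfies $M\preceq\ell I$ with probability at least $1-20/(\beta^2d)$.

**2. The Certificate Excludes a Neighborhood.** Assume $M\preceq\ell I$. Since $a_i\le s_i-1$, we have $\sum_ia_i\le\ell$. Hence every admissible $A$ satisfies
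$$\sum_ia_it_i(A)^2=\operatorname{tr}(AM)+(1-\operatorname{tr}A)\sum_ia_i\le\ell.$$
Summing (3) with $z=t_i(A)$ and $g=1$ yields
$$\|t(A)-\mathbf 1\|^2\le(1+\beta)d+\|t(A)-s\|^2/\beta.$$
If $\|t(A)-t\|\le2\beta\sqrt d$, the right side is at most $(1+17\beta)d$ and the left side is at least $(1+9\beta)^2d$. This is impossible. So for large $d$ the median of $\Delta_t$ is at least $2\beta\sqrt d$.

**3. Uniformity.** Each $t_i(A)$ is a $k^{-1/2}$-Lipschitz function of $x_i$, so $\Delta_t$ is $k^{-1/2}$-Lipschitz in the sample. By (F1),
$$\Pr(\Delta_t\le\beta\sqrt d)\le e^{-\beta^2kd/2}.$$
The set $\Sigma$ has a $\beta\sqrt d$-net of at most $(1+4/\beta)^n$ points. Since $n=o(kd)$, w.h.p. no profile lies on $\Sigma$. The profiles form a connected set containing $t(0)=\mathbf 1$, which proves the claim. □

### B.2 Proof of Proposition 4.3

We take $A$ to be a multiple of the imaginary part of a resolvent.

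**1. Choice of Parameters.** For small $\beta,\theta>0$, put
$$\tau_i=1+\frac{t_i^2-1}{1-\beta},\qquad a_i=\cos\theta-\sqrt{1/\tau_i-\sin^2\theta},\qquad q=e^{-\mathrm i\theta}.$$
Then $|1-a_iq|^2=1/\tau_i$.

As a function of $t_i\in[\epsilon,1/\epsilon]$, the product $a_i\sqrt{\tau_i}$ vanishes at $1$, and its derivative tends uniformly to $1$ as $\beta,\theta\to0$. Fix $\beta,\theta$, depending only on $\epsilon$, so that $\tau_i\ge\epsilon^2/2$ and $|a_i|\sqrt{\tau_i}\le(1+\epsilon/4)|t_i-1|$. Then
$$\sum_ia_i^2\tau_i\le(1-\epsilon/2)m,\qquad|a_i|\le C,\qquad\sum_ia_i^2\le Cm.\tag{4}$$
Define
$$z=\frac mq+\sum_i\frac{a_i}{1-a_iq},\qquad\text{so that}\qquad\operatorname{Im}z=\sin\theta\Big(m-\sum_ia_i^2\tau_i\Big)\ge cm.$$
Let $R=(zI-\sum_ja_jx_jx_j^T)^{-1}$, and let $R_i$ be the same matrix with the $i$th term omitted. Both have norm at most $1/\operatorname{Im}z\le C/m$.

**2. Leaving One Point Out.** Put $\nu_i=x_i^TRx_i$, $\omega_i=x_i^TR_ix_i$ and $s=\mathbb E\operatorname{tr}R$. Note that $\nu_i=O_*(1)$ and $\operatorname{Im}s<0$. The identity $R-R_i=a_iR_ix_ix_i^TR$ gives
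$$\nu_i=\omega_i(1+a_i\nu_i),\qquad(1-a_i\omega_i)(1+a_i\nu_i)=1,\qquad\operatorname{tr}R-\operatorname{tr}R_i=O_*(|a_i|/m).$$

Reveal the points one at a time. The $i$th martingale difference of $\operatorname{tr}R$ is $O_*(|a_i|/m)$, because $R_i$ does not depend on $x_i$. Burkholder's inequality and (4) give $\operatorname{tr}R=s+O_*(m^{-1/2})$. Applying (F1) conditionally on $R_i$, we obtain
$$\omega_i-s=O_*(m^{-1/2}),\qquad\mathbb E\omega_i-s=O(|a_i|/m).$$
Taking expectations of absolute values in
$$1=(1-a_is)(1+a_i\nu_i)-a_i(\omega_i-s)(1+a_i\nu_i)$$
shows that $|1-a_is|\ge c$ for large $m$. Therefore
$$\xi_i:=\nu_i-\frac s{1-a_is}=\frac{(\omega_i-s)(1+a_i\nu_i)}{1-a_is}=O_*(m^{-1/2}).\tag{5}$$
Substituting $1+a_i\nu_i=(1-a_is)^{-1}+a_i\xi_i$ into (5) gives $\mathbb E\xi_i=O(|a_i|/m)$.

**3. Identifying $s$.** Put $u_i=a_is/(1-a_is)$ and $v_i=a_iq/(1-a_iq)$. The definition of $R$ implies $z\operatorname{tr}R-\sum_ia_i\nu_i=m$. We take expectations, use (4), and compare with the definition of $z$:
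$$zs=m+\sum_iu_i+O(1),\qquad zq=m+\sum_iv_i.\tag{6}$$
Since $qu_i-sv_i=(s-q)u_iv_i$, eliminating $z$ gives
$$(q-s)\Big(m-\sum_iu_iv_i\Big)=O(1).\tag{7}$$

We claim that $\|u\|^2<m$. Multiply the first equation of (6) by $\bar s$ and take imaginary parts:
$$|s|^2\operatorname{Im}z=(-\operatorname{Im}s)(m-\|u\|^2)+O(|s|).$$
If $\|u\|^2\ge m$, this forces $|s|=O(1/m)$. Then $\|u\|^2=O(1/m)$ by (4), a contradiction.

By (4) we also have $\|v\|^2\le(1-\epsilon/2)m$. Cauchy–Schwarz and (7) now give $s=q+O(1/m)$.

**4. The Matrix.** Set $A_0=-(1-\beta)\operatorname{Im}R/\sin\theta$. It is real and satisfies $0\preceq A_0\preceq(C/m)I$. Since $\operatorname{Im}\big(q/(1-a_iq)\big)=-\tau_i\sin\theta$, Steps 2 and 3 give
$$x_i^TA_0x_i=(1-\beta)\tau_i+O_*(m^{-1/2}),\qquad\operatorname{tr}A_0=1-\beta+O_*(m^{-1/2}).$$
The difference is $t_i^2-1+O_*(m^{-1/2})$.

Take $A=A_0$ if $\operatorname{tr}A_0\le1-\beta/2$, and $A=0$ otherwise. The second case has probability $O(m^{-p})$ for every $p$, and the error in that case is bounded. So the estimate is preserved, and $A\in\mathcal A_K(m)$ with $K=\max\{C,2/\beta\}$. □

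### B.3 Proof of Proposition 4.4

**1. Construction.** Let $B=A^{1/2}\Gamma$, with $\Gamma\in\mathbb R^{m\times k}$ standard Gaussian. By (F3),
$$\mathbb E\|B\|\le\sqrt{1-1/K}+\sqrt{Kk/m},$$
and $\|B\|$ is $\sqrt{K/m}$-Lipschitz in $\Gamma$. If $c_K$ is small, then $\|B\|^2\le1-1/(2K)$ except with probability $e^{-cm}$. On the exceptional event, replace $B$ by $0$. By Cauchy–Schwarz, this does not affect the estimates below. Put
$$E=(I-B^TB)^{1/2},\qquad V=\begin{pmatrix}B\\E\end{pmatrix},\qquad P=VV^T,\qquad\hat w=\begin{pmatrix}w\\-E^{-1}B^Tw\end{pmatrix}.$$
Then $V^TV=I_k$ and $V^T\hat w=0$.

**2. Estimates.** Write $b=x'^TAx'$. We have
$$\|Px\|^2-\|\gamma\|^2=\|B^Tx'\|^2+2\langle EB^Tx',\gamma\rangle-\|B\gamma\|^2.$$
By (F1), the first term is $kb+O_*(b\sqrt k)$ and the second is $O_*(\sqrt{bk})$. For the third,
$$\|B\gamma\|^2=\|B\|_F^2+O_*(\sqrt k)=k\operatorname{tr}A+O_*(\sqrt k).$$
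This proves the first estimate. The second follows from $\|E^{-1}\|\le\sqrt{2K}$ and $\|B^Tw\|=O_*(\|w\|\sqrt{k/m})$. □

### B.4 Proof of Theorem 5.2

Write $\kappa_d=k/\sqrt d$. Until Part V, we assume $\kappa_d\to\kappa\in[0,\infty]$ and prove the two threshold statements with $d\,\alpha(\kappa_d)$ replaced by
$$n_*=\begin{cases}\alpha(\kappa)d,&\kappa<\infty,\\4k^2,&\kappa=\infty.\end{cases}$$
The arguments apply along any sequence of dimensions tending to infinity. We may assume $\delta\le1/5$.

#### Part I: Elementary Properties of $\alpha$

If $N$ is independent of $Y$, then $YN$ is symmetric. Moreover, $Y(N+Z)\ge0$ implies $|Z|\ge(-YN)_+$. Hence
$$Y(N+Z)\ge0\ \text{ a.s.}\quad\Longrightarrow\quad\mathbb EZ^2\ge\tfrac12\mathbb EN^2.\tag{8}$$
For $\kappa=0$, (2) and (8) give $r^2\mathbb EU^2\ge1+r^2/2$. So $\alpha(0)\le2$.

For finite $\kappa$, take
$$T^2=1+Y/2,\qquad c=0,\qquad rU=Y\big(-\kappa/2-Y(\sqrt2H+rG)\big)_+.$$
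This satisfies (2). We have $\mathbb E(T-1)^2\le1/4$ and, as $r\to\infty$,
$$\mathbb EU^2=\frac12-\frac{\kappa}{\sqrt{2\pi}\,r}+O(r^{-2}).$$
Thus $\alpha(0)=2$, and $\alpha(\kappa)>2$ for $\kappa>0$.

Finally, $\alpha(\kappa)$ is finite. Otherwise there are solutions of (2) with $T\to1$ and $U\to0$ in $L^2$. Normalize $(1,r,c)$ to unit length and take a limit point $(a_0,r_0,c_0)$. Then $Y(\sqrt2a_0H+r_0G+c_0)\ge0$ almost surely, which contradicts (8).

#### Part II: Non-Separability above the Threshold

**1. Reduction.** By monotonicity we may take $n=\lceil(1+\delta)n_*\rceil$ and $k\ge d^{1/4}$. Then $n=o(kd)$. Flipping all labels preserves their law, so it suffices to treat $\sigma=1$. Fix $\epsilon>0$ with $(1+\epsilon)^2<1+\delta$, and put $h_i=(d-\|x_i\|^2)/\sqrt{2d}$.

Suppose that (1) separates the sample, with $0\preceq P\preceq I$ and $\operatorname{tr}P\le k$. Put $t=t(P/k)$ and use (F5). Dividing (1) by $\sqrt d$ gives a unit vector $v$ and numbers $r\ge0$ and $c$ such that $z=\tilde Xv$ satisfies
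$$y_i\Big(\kappa_d(t_i^2-1)+\sqrt2h_i+r\rho_iz_i+c\Big)\ge0\quad\text{for all } i.\tag{9}$$
Here $\tilde X$ has rows $\tilde x_i^T$.

Let $S$ be the set of $z$ for which (9) holds with some $r\ge0$, some $c$, some $t\ge0$ with $\|t-\mathbf 1\|\le(1+\epsilon)\sqrt d$, and some $\rho$ with $\|\rho-\mathbf 1\|_\infty\le d^{-1/3}$. By Proposition 4.2, outside an event of probability $o(1)$, separation implies that $\tilde Xv\in S$ for some unit $v$.

The set $S$ depends only on $(h,y)$, so it is independent of $\tilde X$. Apply (F2) to its closure. It then suffices to show that w.h.p. no $u$ satisfies $g+u\in S$ and $\|u\|\le(1+\epsilon)\sqrt d$.

**2. Passing to a Limit.** The empirical law of $(y_i,g_i,h_i)$ converges weakly, in probability, to that of $(Y,G,H)$. If the last claim fails, we can therefore choose a deterministic sequence of outcomes for which this convergence holds and such $u,t,\rho,r,c$ exist. Along a subsequence, the normalization of $(1,r,c)$ converges to a unit vector $(a_0,r_0,c_0)$.

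In each case below, second-moment bounds make the joint empirical laws tight. The moment bounds pass to a weak limit by Fatou's lemma, and (9) passes to the limit by Skorokhod's representation.

**3. The Case $\kappa<\infty$.** A limit $(Y,G,H,T,U)$ of the empirical laws of $(y_i,g_i,h_i,t_i,u_i)$ satisfies
$$Y\Big(a_0\kappa(T^2-1)+\sqrt2a_0H+r_0(G+U)+c_0\Big)\ge0,$$
$$\max\{\mathbb E(T-1)^2,\mathbb EU^2\}\le\frac{(1+\epsilon)^2}{(1+\delta)\alpha(\kappa)}<\frac1{\alpha(\kappa)}.$$
If $a_0>0$, this contradicts Definition 5.1. If $a_0=0$, then (8) gives $r_0^2\mathbb EU^2\ge1/2\ge1/\alpha(\kappa)$, again a contradiction.

**4. The Case $\kappa=\infty$.** Put $s_i=2\kappa_d(t_i-1)$, so that $\kappa_d(t_i^2-1)=s_i+s_i^2/(4\kappa_d)$. We have
$$\frac{\|s\|^2}n\le\frac{(1+\epsilon)^2}{1+\delta}<1,\qquad\frac{\|u\|^2}n\to0.$$
So the $s_i$ have a limit $Z$ with $\mathbb EZ^2<1$ and $Y(a_0Z+\sqrt2a_0H+r_0G+c_0)\ge0$. By (8),
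$$a_0^2\,\mathbb EZ^2\ge a_0^2+(r_0^2+c_0^2)/2.$$
This is impossible for a unit vector $(a_0,r_0,c_0)$.

#### Part III: Separability when $k\le\sqrt d\log d$

Take $n=\lfloor(1-\delta)n_*\rfloor$. If $\kappa=0$, then by (F4) the sample is w.h.p. strictly separated by a hyperplane, and hence by a large sphere. So assume $\kappa>0$. Then $3d/2\le n\le4d\log^2d$ for large $d$.

Put $m=d-k$, and write $x_i=(x_i',\gamma_i)\in\mathbb R^m\times\mathbb R^k$. In this part $h_i=(m-\|x_i'\|^2)/\sqrt{2d}$, and profiles refer to the points $x_i'$. Let $g\sim\mathcal N(0,I_n)$ be independent of the sample.

**1. An Auxiliary Solution.** We claim that there are constants $\epsilon,\mu,r>0$ and $c$ such that w.h.p. some $t\in\mathcal T_\epsilon(m)$ satisfies
$$\sum_i\Big(\mu-y_i\big(\kappa_d(t_i^2-1)+\sqrt2h_i+rg_i+c\big)\Big)_+^2\le(1-\epsilon)r^2m.\tag{10}$$

*Suppose $\kappa<\infty$.* Choose a solution of (2) with both costs below $1/((1-\delta)\alpha(\kappa))$. It has $r>0$, since otherwise $\sqrt2H\le\kappa-c$ on $\{Y=-1\}$. Let $T_\ell$ be $T$ clipped to $[1/\ell,\ell]$, and put
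$$D_\ell=\Big(1/\ell-Y\big(\kappa(T_\ell^2-1)+\sqrt2H+rG+c\big)\Big)_+.$$
On $\{Y=1\}$ we have $D_\ell\le1+\kappa+|\sqrt2H+rG+c|$. On $\{Y=-1\}$ we have $D_\ell\le1+\kappa+r|U|$, because $T_\ell^2\le T^2+1$. Also $\lim_\ell D_\ell\le r|U|$ and $|T_\ell-1|\le|T-1|$.

By dominated convergence, some $\ell$ makes both $\mathbb ED_\ell^2/r^2$ and $\mathbb E(T_\ell-1)^2$ smaller than $1/((1-\delta)\alpha(\kappa))$. Take independent copies $(y_i,g_i,H_i,t_i)$ of $(Y,G,H,T_\ell)$, coupled to the $h_i$ so that $\mathbb E(h_i-H_i)^2\to0$. The law of large numbers gives the claim with $\mu=1/\ell$ and small $\epsilon$.

*Suppose $\kappa=\infty$.* Put $c=0$ and $D_i=(\mu-y_i(\sqrt2h_i+rg_i))_+$. Then $\lim_d\mathbb ED_i^2=1+O(\mu+r)$. Define $t$ by
$$\kappa_d(t_i^2-1)=y_i\min\{D_i,\sqrt{\kappa_d}\}.$$
Then $\|t-\mathbf 1\|_\infty\to0$. For small fixed $\mu,r$, w.h.p.
$$\|t-\mathbf 1\|^2\le(1+o(1))\frac{\sum_iD_i^2}{4\kappa_d^2}\le(1-\delta/2)m.$$
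The left side of (10) equals $\sum_i(D_i-\sqrt{\kappa_d})_+^2$. Its mean is at most $n\,\mathbb ED_1^8/\kappa_d^3=O(d/\kappa_d)=o(m)$. This proves the claim.

**2. Finding the Offset.** Let $\mathcal C$ be the set of $\omega\in\mathbb R^n$ with $\|\omega\|_\infty\le\log^2d$ for which some $t\in\mathcal T_\epsilon(m)$ satisfies
$$y_i\big(\kappa_d(t_i^2-1)+\sqrt2h_i+\omega_i+c\big)\ge\mu\quad\text{for all } i.\tag{11}$$
The set $\mathcal C$ is compact and depends only on $(h,y)$. It is convex, because $\tau\mapsto(\sqrt\tau-1)^2$ is convex and (11) is linear in $(t_i^2,\omega_i)$.

Add $y_i$ times the $i$th positive part in (10) to $rg_i$. The resulting vector satisfies (11), and w.h.p. its entries are $O(\log d)$. Hence w.h.p. $\operatorname{dist}(g,\mathcal C/r)\le\sqrt{(1-\epsilon)m}$. By (F1), w.h.p. over $(h,y)$,
$$\mathbb E_g\operatorname{dist}(g,\mathcal C/r)\le\sqrt{(1-\epsilon)m}+1.$$

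Let $\Lambda$ be the set of unit vectors $\lambda$ with $\langle\lambda,\omega\rangle\le0$ for all $\omega\in\mathcal C$. Each of them satisfies $\langle\lambda,g\rangle\le\operatorname{dist}(g,\mathcal C/r)$. Let $\tilde X\in\mathbb R^{n\times m}$ be obtained from the $x_i'$ by (F5), so that it is independent of $\mathcal C$. By (F3), w.h.p. $\ker\tilde X^T$ misses $\Lambda$.

If the range of $\tilde X$ missed $\mathcal C$, a separating hyperplane would give a vector in $\Lambda\cap\ker\tilde X^T$. So w.h.p. there is $w$ with $\omega=\tilde Xw\in\mathcal C$. Fix a corresponding $t$ in (11). The singular value bound in (F3) gives $\|w\|=O(\log^2d)$. By (F5), $\langle w,x_i'\rangle=\omega_i+o(1)$ uniformly in $i$.

**3. Realizing the Profile.** The vector $t$ depends on the sample, so we need a uniform version of Proposition 4.3. For fixed $t'\in\mathcal T_\epsilon(m)$, let
$$\Delta_{t'}=\min_{A\in\mathcal A_K(m)}\|t(A)-t'\|.$$
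That proposition gives $\mathbb E\Delta_{t'}=O(\sqrt{n/m})=O(\log d)$. Since $\Delta_{t'}$ is $\sqrt{K/m}$-Lipschitz in the sample, it exceeds its mean by $\log^2d$ with probability at most $\exp(-m\log^4d/2K)$.

The set $\mathcal T_\epsilon(m)$ has a $1$-net of at most $(1+2\sqrt m)^n=\exp(O(d\log^3d))$ points. So w.h.p. $\Delta_{t'}\le2\log^2d$ for all $t'$ at once.

Choose $A$ attaining $\Delta_t$, and put $e_i=\kappa_d(t_i^2-t_i(A)^2)$. W.h.p. all $\|x_i'\|^2\le2m$, so the $t_i(A)$ are bounded. Therefore $\|e\|=O(\log^3d)$.

**4. Repairing the Exceptional Points.** Let $J=\{i:|e_i|>\mu/2\}$. Then $\sum_{j\in J}|e_j|\le2\|e\|^2/\mu=O(\log^6d)$. Put
$$w_1=w+\sum_{j\in J}e_j\frac{x_j'}{\|x_j'\|^2}.$$
W.h.p. $|\langle x_i',x_j'\rangle|\le d^{-1/3}\|x_j'\|^2$ for all $i\ne j$. Thus $\langle w_1-w,x_i'\rangle=e_i\mathbb 1\{i\in J\}+o(1)$ uniformly in $i$, and $\|w_1\|=O(\log^2d)$. From (11),
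$$y_i\Big(\kappa_d(t_i(A)^2-1)+\sqrt2h_i+\langle w_1,x_i'\rangle+c\Big)\ge\mu/2-o(1)\quad\text{for all } i.\tag{12}$$

**5. Rounding.** The $\gamma_i$ have not been used so far. Condition on everything else, and apply Proposition 4.4 to $(A,w_1)$. Put
$$F(x)=\|Px\|^2-\|x\|^2+\sqrt d\,\langle\hat w,x\rangle+m+c\sqrt d.$$
This has the form (1). The quantity $y_iF(x_i)/\sqrt d$ differs from the left side of (12) by $O_*(d^{-1/5})$. By Markov's inequality with $p=20$, w.h.p. all $n\le d^2$ differences are below $\mu/4$. So $F$ separates the sample.

#### Part IV: Separability when $\sqrt d\log d<k=o(d)$

Here $n=\lfloor4(1-\delta)k^2\rfloor$, and no offset is needed. When $k$ is close to $d$, the rounding error exceeds the margin at some points. We remove these errors in rounds.

**1. One Round.** Put $\epsilon=\delta/2$. Consider a block of coordinates $(x_i',\gamma_i)\in\mathbb R^{m}\times\mathbb R^{l}$, with $l\ge1$ and $l/m$ small. Call $b\in\mathbb R^n$ *admissible* if $b_i=l(t_i^2-1)$ for some $t\in\mathcal T_\epsilon(m)$. Since $|\sqrt{1+a}-1|\le|a|$, a sufficient condition is
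$$\|b\|_\infty\le l/2\quad\text{and}\quad\|b\|^2\le l^2m/2.\tag{13}$$

Let $b$ be random and admissible. Suppose that $b$ and the norms $\|x_i'\|$ are jointly independent of the directions of the $x_i'$ and the vectors $\gamma_i$. We claim that some rank-$l$ projection $P$ in this block satisfies
$$\|P(x_i',\gamma_i)\|^2-\|\gamma_i\|^2=b_i+O_*(\sqrt l).\tag{14}$$

To see this, resample the norms of the $x_i'$ as in (F5). The resulting points are independent of $b$, so Proposition 4.3 applies to them conditionally on $b$ and gives a matrix $A$. Restoring the original norms changes each quadratic form by at most
$$\frac Km\,\big|\|x_i'\|^2-\|\tilde x_i'\|^2\big|=O_*(m^{-1/2}).$$
Proposition 4.4, applied conditionally on $A$ and the $x_i'$, now gives (14).

**2. The Blocks.** Fix a small $\beta>0$. Put $k_0=\lfloor(1-\beta)k\rfloor$ and $m_0=\lfloor(1-\beta)d\rfloor$. For $j\ge1$, put
$$k_j=\lfloor\beta2^{-j}k\rfloor,\qquad m_j=\lfloor\beta d/(4j^2)\rfloor.$$
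Let $J\le\log_2d$ be the first index with $k_J\le d^{3/4}$. For large $d$, we have:

- $\sum_jk_j\le k$ and $\sum_j(m_j+k_j)\le d$;
- $\max_{j\le J}k_j/m_j\to0$;
- $k_{j+1}\ge ck_j$ for $j<J$.

Choose disjoint coordinate blocks $(x_i'^{(j)},\gamma_i^{(j)})\in\mathbb R^{m_j}\times\mathbb R^{k_j}$ for $0\le j\le J$. Let $D_i$ be the sum of $x_{ia}^2-1$ over all coordinates $a$ outside the parts $\gamma^{(j)}$. Put $\mu_j=\beta\sqrt d/(j+1)^2$, so that $\sum_j\mu_j<2\beta\sqrt d$.

**3. The Rounds.** Start with
$$b_i^{(0)}=y_i\big(y_iD_i+2\beta\sqrt d\big)_+.$$
In round $j$, if $b^{(j)}$ is not admissible for block $j$, declare failure and replace it by $0$. Apply Step 1 to obtain a projection $P_j$, and let $\zeta_i^{(j)}=O_*(\sqrt{k_j})$ be the error in (14). For $j<J$, put
$$b_i^{(j+1)}=-\zeta_i^{(j)}\,\mathbb 1\{|\zeta_i^{(j)}|>\mu_j\}.$$
The independence required in Step 1 holds. Indeed, $b^{(j)}$ uses only the labels, the norms of the primed parts, the coordinates outside all blocks, and the earlier rounds.

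**4. No Round Fails.** W.h.p. $\|b^{(0)}\|_\infty=O(\sqrt{d\log d})=o(k)$ and $\|b^{(0)}\|^2\le(1+O(\beta))nd$. The associated profile then tends uniformly to $\mathbf 1$ and satisfies
$$\|t-\mathbf 1\|^2=(1+o(1))\frac{\|b^{(0)}\|^2}{4k_0^2}\le(1-\delta)(1+O(\beta))\,m_0.$$
So $b^{(0)}$ is admissible if $\beta$ is small enough.

For $j<J$, we check (13) for $b^{(j+1)}$. By the twentieth moment, the first condition fails with probability at most $Cnk_j^{-10}\le Cd^{-5}$. By the sixth moment, $\mathbb E\|b^{(j+1)}\|^2\le Cnk_j^3/\mu_j^4$. So the second condition fails with probability at most
$$\frac{Cnk_j}{\mu_j^4m_{j+1}}\le C\Big(\frac kd\Big)^3(j+1)^{10}2^{-j}.$$
These probabilities sum to $o(1)$ over $j<J$. In the last round,
$$\Pr\big(\|\zeta^{(J)}\|_\infty>\mu_J\big)\le Cd^2\big(d^{-1/8}\log^2d\big)^{20}=o(1).$$

**5. The Separating Subspace.** Let $P=\bigoplus_jP_j$, which has rank at most $k$. Put
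$$F(x)=\|Px\|^2-\|x\|^2+d-\sum_jk_j.$$
On the events of Step 4,
$$F(x_i)=-D_i+\sum_{j=0}^J\big(b_i^{(j)}+\zeta_i^{(j)}\big)=b_i^{(0)}-D_i+\sum_{j=0}^J\zeta_i^{(j)}\mathbb 1\{|\zeta_i^{(j)}|\le\mu_j\}.$$
Hence $y_iF(x_i)\ge2\beta\sqrt d-\sum_j\mu_j>0$ for every $i$.

#### Part V: The Unified Statement

Splitting a sequence according to whether $k\le\sqrt d\log d$, Parts II–IV establish the threshold $n_*$ whenever $\kappa_d$ converges and $k=o(d)$. In particular, $n_{\lfloor\kappa\sqrt d\rfloor}(d)/d\to\alpha(\kappa)$ for each finite $\kappa$. So $\alpha$ is nondecreasing.

Let finite values $\kappa^{(j)}$ tend to $\kappa\in[0,\infty]$. Choose $d_j$ growing so quickly that $l_j=\lfloor\kappa^{(j)}\sqrt{d_j}\rfloor$ satisfies
$$\frac{l_j}{d_j}\to0,\qquad\frac{n_{l_j}(d_j)}{d_j\,\alpha(\kappa^{(j)})}\to1.$$
Apply the established threshold along $(d_j,l_j)$. This gives $\alpha(\kappa^{(j)})\to\alpha(\kappa)$ if $\kappa<\infty$, and $\alpha(\kappa^{(j)})/(\kappa^{(j)})^2\to4$ if $\kappa=\infty$.

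Thus $\alpha$ is continuous and has the stated growth, and $d\,\alpha(\kappa_d)/n_*\to1$. Every subsequence of $(\kappa_d)$ has a further subsequence that converges in $[0,\infty]$, so the theorem follows. □

### B.5 Proofs of Corollaries 5.3 and 5.5

**Corollary 5.3.** The properties of $\alpha$ give $d\,\alpha(k/\sqrt d)=\Theta(d+k^2)$. There is $c_0>0$ such that $n_k(d)$ is within a factor $2$ of this quantity whenever $d\ge1/c_0$ and $k\le c_0d$. Otherwise some sequence with $d\to\infty$ and $k=o(d)$ would contradict Theorem 5.2.

For every $k$, applying (F4) to all polynomials of degree at most two gives $1\le n_k(d)\le(d+1)(d+2)$. This settles $d<1/c_0$, and gives the upper bound for $k>c_0d$. The remaining lower bound follows from $n_k(d)\ge n_{\lfloor c_0d\rfloor}(d)$. □

**Corollary 5.5.** For the lower bounds, choose $L$ inside the data subspace. For the upper bounds, restrict (1) to that subspace. The compression of a projection of rank at most $k$ lies between $0$ and $I$ and has trace at most $k$. So statement 2 of Theorem 5.2 applies, as does the bound for general quadratics. □

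### B.6 Proof of Proposition 5.7

**1. Lower Bound.** Write $x=(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$. For a matrix $B$ and a vector $b$, let $L(s)=\{v=s(Bu+b)\}$. As $s\to0$,
$$\operatorname{dist}(x,L(0))^2-\operatorname{dist}(x,L(s))^2=2s\,v^T(Bu+b)+O(s^2).$$
So two units realize every strict sign pattern of $v^T(Bu+b)$ on a finite sample. This expression is a general linear functional of the $(k+1)(d-k)$ features $v\otimes(u,1)$. Cover's formula in (F4) gives the bound.

**2. Upper Bound.** Every two-unit rule is the sign of
$$\|V_1^Tx\|^2-\|V_2^Tx\|^2+\langle w,x\rangle+c,\qquad V_1,V_2\in\mathbb R^{d\times k}.$$
This has degree at most two in $p=2kd+d+1$ parameters. By (F4), on $n=10p$ points it has at most $(80e)^p<2^{n-1}$ strict sign patterns. So the probability of separation is below $1/2$.

The ratio $n_k^{(2)}(d)/n_k(d)$ now follows from Corollary 5.3. □
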